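# Exact upper-envelope recovery without jump separation in discrete-continuous dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

With discrete choices, the endogenous grid method (EGM) generates sub-optimal candidate points that must be removed. Dobrescu and Shanker (2022) state that a scan removes exactly these points if policy jumps are bounded below and the grid is suitably placed around each crossing. We obtain exact recovery without either condition. We assume one continuous state, strictly increasing differences, bounded curvature, Hölder-regular policy slopes, and a family of choice-specific policies with covering dimension below one. Jumps may be infinitely many and arbitrarily small. On a randomly shifted grid of any size $N$, a scan that can evaluate the continuation value between grid points returns exactly the optimal candidates with probability at least $1-\eta$, in $O(N\log(N/\eta))$ expected operations. This cost is optimal for small $\eta\le 1/N$, and the guarantee is impossible at dimension one. Restricted to grid data, the scan attains the smallest possible worst-case number of errors, up to constants and a power of $\log N$. We also show that the earlier deterministic statement fails for every method that uses only grid data.

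Key Words: dynamic programming, endogenous grid method, upper envelope, non-convex optimization, lower bounds

JEL Classification: C61, C63

## 1 Introduction

Many dynamic models combine a continuous decision, such as saving, with discrete ones, such as work or retirement. The endogenous grid method (EGM) of Carroll (2006) makes the continuous decision cheap to compute by inverting the Euler equation. With discrete choices, however, the continuation value is a maximum of concave functions, one for each plan of future choices. Some solutions of the Euler equation are then sub-optimal, and an upper-envelope step has to identify them.

Dobrescu and Shanker (2022), henceforth DS, propose the fast upper-envelope scan (FUES) for this step. Their Proposition 1 states that FUES keeps the optimal candidates and no others. It assumes that any two choice-specific policies stay a distance $D$ apart, that the grid is fine relative to $D$, and that the first two candidates are optimal. Its proof also assumes that the first candidate after each crossing of value functions is optimal. Separation forces the number of plans to be finite, and DS leave the case of infinitely many jumps unresolved.

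The contribution of this paper is an exact recovery result that needs none of these four conditions. We work with one continuous state, strictly increasing differences and a known curvature bound. The inverse choice-specific policies have slopes that are bounded away from zero and Hölder of order $\sigma>0$, in a sense that permits kinks. In place of separation, we ask that for each $\epsilon$ they can be covered by $O(\epsilon^{-\alpha})$ sets of diameter $\epsilon$, with $\alpha<1$. Finite families have $\alpha=0$, and uncountable families are allowed.

Our method, the *outward scan*, never deletes an optimal point. On a randomly shifted grid of $N$ points, Proposition 1 gives two guarantees:

- With evaluations between grid points, the output is exactly the set of optimal candidates with probability at least $1-\eta$. The expected cost is $O(N\log(N/\eta))$.
- With only the grid data and the two boundary values, the expected number of errors is at most $N^{1-\theta}$, up to constants and a power of $\log N$, where
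$$\theta=\frac{(1-\alpha)\sigma}{1+\sigma}.\tag{1}$$

We also show that these guarantees are close to the best possible. The exponent $\theta$ cannot be improved, and the cost cannot be reduced for small $\eta\le 1/N$. At $\alpha=1$, every method with a bounded number of evaluations errs on a fixed fraction of the grid for some problem. Finally, the form of the DS statement has to change: two problems can satisfy all of their assumptions, produce identical EGM data, and have different optimal points.

The paper builds on the upper-envelope methods of Fella (2014), Iskhakov et al. (2017), Druedahl and Jørgensen (2017), Druedahl (2021) and DS. Dobrescu and Shanker (2024) treat several state variables; our comparisons are with the August 2022 version of DS. Most recently, Liu and Iskhakov (2026) locate every jump to root-finding precision in deterministic finite horizon models whose policies have finitely many affine pieces. We know of no earlier exact recovery guarantee for EGM that permits infinitely many jumps, and of no earlier lower bounds for this task.

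Several of our tools come from outside economics. The step rule follows Brent's (1973, Chapter 6) global search under a curvature bound. Bounding the cost of such a search by an integral goes back to Hansen et al. (1991); see also Bachoc et al. (2021). Using randomness to make near ties unlikely, and then computing to the corresponding precision, follows Beier and Vöcking (2006). The main new ingredient is a bound on the measure of the candidates that are nearly but not exactly optimal. It is in the spirit of Yomdin's (1983) quantitative Sard theorem, and its proof adapts the division into first, middle and last appearances from the theory of Davenport–Schinzel sequences (Hart and Sharir, 1986).

Section 2 introduces the scan through two applications. Section 3 gives the general problem, the main result and the lower bounds. Section 4 concludes, and the Appendix proves the lower bounds.

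## 2 Illustrative applications

### 2.1 Application 1: Finite horizon retirement choice model

#### 2.1.1 Model environment and Euler equation

Consider the deterministic retirement model of Iskhakov et al. (2017), with log utility, discount factor $\beta$, gross return $R$ and no borrowing. An agent with cash on hand $x$ saves $y\in[\underline y,\bar y]\subset(0,\infty)$. Let $G^{\mathbf d}(y)$ be the discounted value of saving $y$ and then following the work plan $\mathbf d$. The agent solves
$$\max_y\ \log(x-y)+\max_{\mathbf d}G^{\mathbf d}(y).$$

If $c^{\mathbf d}(y)$ is next period's consumption under the plan, the Euler equation holds at the state
$$X^{\mathbf d}(y)=y+c^{\mathbf d}(y)/(\beta R).$$
By backward induction, $c^{\mathbf d}$ is continuous, nondecreasing and piecewise linear. There are finitely many plans, so the assumptions of Section 3 hold with $\alpha=0$ and $\sigma=1$.

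**Remark 1** Section 3 uses a payoff that is finite on a rectangle. Let $\underline c>0$ bound consumption from below at all solutions of the Euler equations, and replace $\log$ below $\underline c$ by its second order Taylor polynomial at $\underline c$. Before and after this change, the objective is strictly decreasing in $y$ wherever $x-y<\underline c$. Hence no maximizer at an endogenous grid point changes.

#### 2.1.2 Computation using EGM and the outward scan

For each grid point $y_j$, EGM finds the best plan and the corresponding state $x_j$. The outward scan holds $x_j$ fixed and tries alternative saving levels on both sides of $y_j$, nearest first. It deletes the candidate as soon as an alternative does better.

If an alternative falls short by $\psi$, a curvature bound justifies a next step of length proportional to $\sqrt\psi$. Steps therefore typically grow geometrically. The scan never has to decide whether a change in the policy is a jump, so it needs no jump threshold.

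### 2.2 Application 2: Infinite horizon work choice model

#### 2.2.1 Model environment

Now let the horizon be infinite, set $R=1/\beta$, and allow borrowing against earnings from date 1 onwards. A plan is a sequence $\mathbf d\in\{0,1\}^{\mathbb N}$. Work at date $t$ pays $e_t$ and costs $\delta e_t$ in utility. Put $h(\mathbf d)=\sum_{t\ge1}\beta^te_td_t$ and $\nu=\beta/(1-\beta)$. Consumption is constant from date 1, so
$$G^{\mathbf d}(y)=\nu\log\frac{y+h(\mathbf d)}{\nu}-\delta h(\mathbf d).$$
Let $\mathcal H$ be the compact set of feasible values of $h$, with largest element $\bar h$. Assume $\delta\bar h<\nu$, and that $[\underline y,\bar y]$ contains $[\nu/\delta-\bar h,\nu/\delta]$.

#### 2.2.2 The Euler equation

Inverting the Euler equation gives $X^{\mathbf d}(y)=y/\beta+h(\mathbf d)/\nu$. Under a given plan, the agent saves $\beta x-(1-\beta)h$ and obtains
$$(1+\nu)\log\frac{x+h}{1+\nu}-\delta h .$$
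This is strictly concave in $h$ and peaks at $h=(1+\nu)/\delta-x$. Every $h\in\mathcal H$ is therefore optimal at some state. Each gap in $\mathcal H$ produces a jump in saving equal to $1-\beta$ times its length.

#### 2.2.3 Computation using EGM and the outward scan

The functions $X^{\mathbf d}$ are parallel lines, so $\sigma=1$ and the covering condition concerns $\mathcal H$ alone.

With a constant wage $e$ and irreversible retirement, $\mathcal H$ is the closure of $\{\nu e(1-\beta^n):n\ge0\}$. The policy has infinitely many jumps, with sizes tending to zero. Since $O(\log(2/\epsilon))$ intervals of length $\epsilon$ cover $\mathcal H$, any $\alpha\in(0,1)$ will do.

With free entry and exit, wages $e_t=e\gamma^t$ and $\beta\gamma<1/2$, the set $\mathcal H$ is a Cantor set. Uncountably many plans are optimal at some state, and $\alpha=\log2/\log(1/(\beta\gamma))<1$.

Separation fails in both cases, while items 1–3 of Proposition 1 apply.

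## 3 Theoretical foundations

### 3.1 The general discrete-continuous optimization problem

The state $x$ lies in a compact interval $\mathbb S$, and the next state $y$ is normalized to lie in $[0,1]$. Let $U(x,y)$ be the current payoff and let $\{G^i\}_{i\in\mathbb D}$ be the choice-specific continuation values, which we call *branches*. Define
$$G=\max_{i\in\mathbb D}G^i,\qquad F^i=U+G^i,\qquad F=U+G,\qquad V(x)=\max_{y\in[0,1]}F(x,y).$$
The set $\mathbb D$ may be infinite. We assume the maximum defining $G(y)$ is attained, and fix a maximizer $\mathcal I(y)$.

#### 3.1.1 The EGM and the outward scan

Let $X^i(y)$ be the state that solves the Euler equation $F^i_y(x,y)=0$, and put $X(y)=X^{\mathcal I(y)}(y)$. The *loss* of the candidate $y$ is
$$\Delta(y)=V(X(y))-F(X(y),y).$$
The candidate is *optimal* if $\Delta(y)=0$.

For an offset $\tau\in(0,1)$, the exogenous and endogenous grids are
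$$y_j=(j-1+\tau)/N,\qquad x_j=X(y_j),\qquad j=1,\dots,N.$$
Given an integer $m\ge1$, put $r=1/(mN)$. Let $Z$ consist of $0$, $1$ and the points of $y_1+r\mathbb Z$ in between. When $m=1$, the set $Z$ is just the exogenous grid and the two end points.

> **Algorithm 1: Outward scan**
>
> Data: the grids, $m$, a curvature bound $\Gamma$, and a cap $T\in\mathbb N\cup\{\infty\}$.
>
> For each $j$, write $\psi(z)=F(x_j,y_j)-F(x_j,z)$.
>
> 1. Place a left pointer and a right pointer at $y_j$.
> 2. If both pointers have reached their ends of $[0,1]$, or $T$ moves have been made, keep $y_j$ and stop.
> 3. Among the pointers that have not reached their ends, take the one nearer to $y_j$ (the left one in a tie). If it is at $z$, move it outward by
> $$w=r\left\lfloor\sqrt{1+\psi(z)/(\Gamma r^2)}\right\rfloor,$$
> or to its end of $[0,1]$ if that is closer.
> 4. If $\psi<0$ at the new position, delete $y_j$ and stop. Otherwise return to line 2.

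Each move costs one evaluation of $F$ at a point of $Z$ and $O(1)$ further operations.

### 3.2 Proof of exact recovery

The first assumption makes the EGM step well defined and supplies the curvature bound.

**Assumption 1** *The function $U$ is $C^2$ on $\mathbb S\times[0,1]$, with $U_{xy}\ge a>0$. Each $G^i$ is $C^1$, and $X^i(y)$ exists in $\mathbb S$ for all $i$ and $y$. For some $\Gamma>0$, the function $y\mapsto F^i(x,y)+\Gamma y^2$ is convex for all $i$ and $x$.*

The second concerns the slopes of the inverse policies.

**Assumption 2** *Each $X^i$ is an indefinite integral of a function $s^i\ge\lambda>0$. There are $H\ge0$, $\sigma\in(0,1]$ and a nondecreasing $\varphi\colon[0,1]\to[0,1]$ such that*
$$|s^i(z)-s^i(y)|\le H|\varphi(z)-\varphi(y)|^\sigma\qquad\text{for all }i,y,z.$$

The choice $\varphi(y)=y$ gives Hölder continuity. Jumps of $\varphi$ allow the kinks caused by borrowing constraints. In particular, finitely many slopes of bounded variation satisfy the inequality with $\sigma=1$: take $\varphi$ proportional to the sum of their variation functions.

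The third assumption replaces separation.

**Assumption 3** *There are $A\ge1$ and $\alpha\in[0,1)$ such that, for each $\epsilon\in(0,1]$, the set $\mathbb D$ can be split into at most $A\epsilon^{-\alpha}$ classes, with $\|X^i-X^{i'}\|_\infty\le\epsilon$ whenever $i$ and $i'$ are in the same class.*

**Remark 2** The first order condition in Section 3 of DS corresponds to $U(x,y)=u(g(x)-y)$, with smooth concave branches. Suppose $u$ and $g$ are smooth, $u''<0<g'$, and the Euler equations are solvable in $\mathbb S$. Policies that are $D$ apart number at most $1+1/D$, so Assumptions 1–3 then hold with $\alpha=0$ and $\sigma=1$. Note that $U_{xy}>0$ makes the optimal $y$ nondecreasing in $x$. We do not treat payoffs without increasing differences.

Below, $C$ denotes constants that depend only on $a,\Gamma,\lambda,H,\sigma,A,\alpha$, and $|E|$ is the Lebesgue measure of $E$. With $\theta$ as in (1), put
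$$\kappa=1/\log_2(1+\sigma),\qquad\omega(\epsilon)=\epsilon^\theta\big(1+\alpha\log(1/\epsilon)\big)^\kappa .$$

We record three consequences of Assumption 1. First, for $x\le x'$ and $y\le z$,
$$F(x',z)-F(x',y)\ge F(x,z)-F(x,y)+a(x'-x)(z-y).\tag{2}$$
Second,
$$F^i_y(x,y)\text{ has the sign of }x-X^i(y).\tag{3}$$
Third, $F\ge F^{\mathcal I(y)}$ with equality at $y$, so (3) gives
$$\begin{aligned}F(x,y)\ge F(x,z)\text{ for all }z\text{ just right of }y&\ \Longrightarrow\ X(y)\ge x,\\ F(x,y)\ge F(x,z)\text{ for all }z\text{ just left of }y&\ \Longrightarrow\ X(y)\le x.\end{aligned}\tag{4}$$
The function $G$ is Lipschitz, and $G'(y)$ determines $X(y)$ wherever it exists in $(0,1)$. All sets and functions below are therefore measurable.

Our first claim says what a move of the scan verifies.

**Claim 1** *Let Assumption 1 hold. Suppose a pointer moves from $z$ to $z'$ and $\psi(z')\ge0$. Then between $z$ and $z'$ we have $\psi\ge-\Gamma r^2$ everywhere, and $\psi\ge0$ on $Z$.*

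**Proof.** A maximum of convex functions is convex, so $\psi(z)-\Gamma z^2$ is concave. Let $w'=|z'-z|\le w$. At the point between $z$ and $z'$ at distance $t$ from $z$, concavity and $\psi(z')\ge0$ give
$$\psi\ge(1-t/w')\big(\psi(z)-\Gamma tw'\big).$$
The step rule gives $\psi(z)\ge\Gamma(w^2-r^2)$, and $tw'\le w^2$. This proves the first bound. At a skipped point of $Z$ we have $t\le w-r$, so $tw'\le w^2-r^2$. This proves the second. ■

It remains to control candidates whose loss is positive but at most $\Gamma r^2$. Along any one branch, $X$ rises at rate at least $\lambda$. We will show that such candidates force $X$ to rise more slowly on short intervals, and that these intervals are scarce.

**Definition 1** *An interval $[y,z]\subset[0,1]$ with $y<z$ is a* fold *if $X(z)-X(y)\le\frac\lambda2(z-y)$. Let $\Phi(\epsilon)$ be the supremum of the total length of a finite family of non-overlapping folds, each of length at most $\epsilon$.*

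**Claim 2** *Under Assumptions 1–3, $\Phi(\epsilon)\le C\omega(\epsilon)$ for $\epsilon\in(0,1]$.*

**Proof.** Replace $\varphi(y)$ by $(\varphi(y)+y)/2$ and $H$ by $2H$. Call $y\le z$ *$L$-close* if $\varphi(z)-\varphi(y)\le L$. In that case $z-y\le2L$, and each $s^i$ varies by at most $HL^\sigma$ on $[y,z]$. Write $s(y)=s^{\mathcal I(y)}(y)$.

*Step 1: An upper bound on increments.* Let $y<z$ be $L$-close, and put $i=\mathcal I(y)$ and $i'=\mathcal I(z)$. The function $G^{i'}-G^i$ is nonpositive at $y$ and nonnegative at $z$. Its derivative is therefore nonnegative at some $\zeta\in(y,z)$, and (3) gives $X^{i'}(\zeta)\le X^i(\zeta)$. Hence
$$\begin{aligned}X(z)-X(y)&\le\big[X^i(\zeta)-X^i(y)\big]+\big[X^{i'}(z)-X^{i'}(\zeta)\big]\\&\le\big(\max\{s(y),s(z)\}+HL^\sigma\big)(z-y).\end{aligned}\tag{5}$$

*Step 2: Folds between two visits to a class.* Fix a family as in Definition 1, and the classes of Assumption 3 at scale $\epsilon$. For each fold, choose an end point at which $s$ is largest and call it the *marker*. The *height* of the fold is the value of $s$ at the marker. Its *colour* is the class of the branch $\mathcal I$ at the marker.

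Let $y\le z$ be $L$-close markers of folds with the same colour, and put $t=\max\{s(y),s(z)\}$. We show that the folds with marker in $[y,z]$ and height at most $t$ have total length at most
$$W(L):=2\epsilon+\frac2\lambda\big(\epsilon+4HL^{1+\sigma}\big).\tag{6}$$

At most two of these folds are not contained in $[y,z]$. Let $\mu$ be the total length of the others. At all of their end points $s\le t$. Apply Definition 1 on these folds and (5) on the intervals between them. Since $t\ge\lambda$,
$$X(z)-X(y)\le(t+HL^\sigma)(z-y)-\lambda\mu/2.$$
Now let $i$ be whichever of $\mathcal I(y)$ and $\mathcal I(z)$ attains $t$. The two branches are in the same class, so
$$X(z)-X(y)\ge X^i(z)-X^i(y)-\epsilon\ge(t-HL^\sigma)(z-y)-\epsilon.$$
Comparing the two inequalities proves (6).

*Step 3: Counting across scales.* Let $L_0\le\dots\le L_n\le1$ be powers of two. Partition $[0,1]$ into dyadic intervals of length $L_k$, and call their preimages under $\varphi$ the *level $k$ cells*. A fold belongs to the cell that contains its marker.

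For $k<n$, call a fold *enclosed at level $k$* if its level $k+1$ cell contains folds of its colour in level $k$ cells both to the left and to the right of its own.

In a given level $k$ cell, take the highest fold enclosed at level $k$. Apply Step 2 to this fold and each of two folds that enclose it. Every fold in the cell of no greater height is counted. So the folds of the cell that are enclosed at level $k$ have total length at most $2W(L_{k+1})$.

Next consider the folds of one colour that are enclosed at no level. Within each level $k+1$ cell they occupy at most two level $k$ cells. They therefore occupy at most $2^n/L_n$ level 0 cells. In one such cell, apply Step 2 to the highest fold of that colour together with the leftmost one, and then with the rightmost one. This bounds their total length in the cell by $2W(L_0)$. Altogether,
$$\Phi(\epsilon)\le\sum_{k<n}\frac{2W(L_{k+1})}{L_k}+A\epsilon^{-\alpha}\,\frac{2^{n+1}W(L_0)}{L_n}.\tag{7}$$

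*Step 4: Choosing the scales.* Put
$$\ell=\epsilon^{(1-\alpha)/(1+\sigma)},\qquad\ell_k=\ell\,\epsilon^{\alpha(1+\sigma)^{-k}}.$$
The sequence $\ell_k$ is nondecreasing, and direct calculation gives
$$\ell_{k+1}^{1+\sigma}=\epsilon^\theta\ell_k,\qquad\epsilon=\epsilon^\theta\ell_0,\qquad\epsilon^{1-\alpha}/\ell=\epsilon^\theta.$$
Let $L_k$ be the power of two in $(\ell_k/2,\ell_k]$. Then $W(L_{k+1})\le C\epsilon^\theta L_k$ and $W(L_0)\le C\epsilon$.

Let $n\ge0$ be the least integer with $(1+\sigma)^n\ge\alpha\log(1/\epsilon)$. Then $\ell_n\ge\ell/e$ and $2^n\le2(1+\alpha\log(1/\epsilon))^\kappa$. Thus (7) is at most $C(n+2^n)\epsilon^\theta\le C\omega(\epsilon)$. ■

To bound the cost of the scan, we also need near ties relative to subintervals. For a closed interval $I\subset[0,1]$ and $y\in I$, define
$$\Delta_I(y)=\max_{z\in I}F(X(y),z)-F(X(y),y),$$
$$O_I=\{y\in I:\Delta_I(y)=0\},\qquad B_I=\{y\in I:0<\Delta_I(y)\le\Gamma r^2\}.$$

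**Claim 3** *Let Assumptions 1–3 hold.*

1. *For any family of non-overlapping intervals $I$, we have $\sum_I|B_I|\le C\omega(r)$.*
2. *The function $X$ is nondecreasing on $O_I$, and $|\{y\in O_I:X(y)\in S\}|\le4|S|/\lambda$ for every interval $S$.*

**Proof.** *Part 1: Proof of item 1.* Fix $I$, and let "maximizer" refer to maximization over $I$. A *gap* is an interval $(p,q)$ whose end points are maximizers at some state $x^*$ and which contains no maximizer at $x^*$. By (2), a point of the gap is worse than $q$ at every $x>x^*$ and worse than $p$ at every $x<x^*$. So a gap contains no maximizer at any state, and distinct gaps are disjoint. By (4),
$$X(q)\le x^*\le X(p).\tag{8}$$

Every interior point $y$ of $I$ with $\Delta_I(y)>0$ lies in a gap. To see this, consider the continuous function
$$x\mapsto\max_{z\in I,\,z\ge y}F(x,z)-\max_{z\in I,\,z\le y}F(x,z).$$
By (3), it is nonpositive at $\min\mathbb S$ and nonnegative at $\max\mathbb S$, so it vanishes at some $x^*$. The point $y$ is not a maximizer at $x^*$, since (4) would then give $X(y)=x^*$ and $\Delta_I(y)=0$. The nearest maximizers on the two sides of $y$ bound a gap.

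For $y$ in a gap $(p,q)$, compare $y$ with $q$ if $X(y)\ge x^*$, and with $p$ otherwise. By (2),
$$\Delta_I(y)\ge a\,|X(y)-x^*|\min\{y-p,\,q-y\}.$$
Set $b=r\max\{1,2\sqrt{\Gamma/(a\lambda)}\}$. Then
$$|X(y)-x^*|\le\lambda b/4\qquad\text{for }y\in B_I\cap[p+b,q-b].\tag{9}$$

If $q-p\le2b$, then by (8) the interval $[p,q]$ is itself a fold of length at most $2b$.

If $q-p>2b$, choose a maximal set $z_1<\dots<z_n$ in $B_I\cap[p+b,q-b]$ with spacings at least $b$, where possibly $n=0$. Put $z_0=p$ and $z_{n+1}=q$. By maximality, $|B_I\cap(p,q)|\le2b(n+1)$. By (8) and (9), each $[z_k,z_{k+1}]$ is a fold of length at least $b$. Cut it into equal parts with length in $[b,2b]$; at least one part is a fold.

In either case, $[p,q]$ contains non-overlapping folds of length at most $2b$ whose total length is at least $|B_I\cap(p,q)|/2$. Summing over gaps and over $I$ gives $\sum_I|B_I|\le2\Phi(2b)$. If $2b\le1$, Claim 2 finishes the proof. If $2b>1$, then $r$ is bounded below and the assertion is trivial.

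*Part 2: Proof of item 2.* Monotonicity follows from (2). Let $E=\{y\in O_I:X(y)\in S\}$, and cut $I$ into pieces of length at most $\epsilon$. In each piece where $E$ has positive measure, choose $z<z'$ in $E$ with $z'-z$ at least half that measure.

The intervals $[z,z']$ that are folds have total length at most $\Phi(\epsilon)$. Each of the others satisfies $z'-z<\frac2\lambda(X(z')-X(z))$, so by monotonicity their total length is at most $2|S|/\lambda$. Thus $|E|\le2\Phi(\epsilon)+4|S|/\lambda$. Let $\epsilon\to0$ and use Claim 2. ■

Let $n(y)$ be the number of moves made for a candidate $y$ when $T=\infty$. For a given problem, it depends only on $y$, $r$ and $\Gamma$.

**Claim 4** *Under Assumptions 1–3, there is a set $B\supset B_{[0,1]}$ such that*
$$|B|\le C\omega(r)\log(2/r),\qquad\int_{[0,1]\setminus B}n(y)\,dy\le C\log(2/r).$$

**Proof.** Let $d$ range over the powers of two in $(r/2,1]$. Let $B$ be the union of the sets $B_I$ over all closed dyadic intervals of these lengths. Claim 3 gives the bound on $|B|$.

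Write $\psi_y(z)=F(X(y),y)-F(X(y),z)$. Disregard the first move of each pointer, moves cut short by the boundary, and a move that causes deletion. This discards at most five moves. Let $n_d(y)$ count the remaining moves that start at a distance in $[d,2d)$ from $y$.

Consider such a move from $z$ to $z+w$; leftward moves are symmetric. The Euler equation and Assumption 1 give $\psi_y(z)\le\Gamma(z-y)^2$. Since $z-y$ is a positive multiple of $r$, the step rule gives $w\le z-y$. It also gives $\psi_y(z)\le4\Gamma w^2$. By Claim 1, $\psi_y\ge-\Gamma r^2$ on $[y,z+w]$. For $0\le t\le w$, concavity of $\psi_y(z)-\Gamma z^2$ now yields
$$\psi_y(z+t)\le2\psi_y(z)-\psi_y(z-t)+2\Gamma t^2\le11\Gamma w^2.$$
So $|\psi_y|\le11\Gamma w^2$ along the whole move, and
$$n_d(y)\le\sqrt{11\Gamma}\int_{d\le|z-y|\le4d}|\psi_y(z)|^{-1/2}\,dz,\tag{10}$$
where $z$ is restricted to $[0,1]$.

Suppose $y\notin B$ and $n_d(y)>0$. Let $I$ be a dyadic interval of length $d$ containing $y$. The scan always moves the nearer pointer, so it has already passed over all of $I$. By Claim 1, $\Delta_I(y)\le\Gamma r^2$. Since $y\notin B_I$, we have $y\in O_I$.

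Now fix $I$ and $z$. For $y<y'\le z-d$ in $O_I$, optimality of $y$ in $I$ and (2) give
$$\psi_y(z)\ge F(X(y),y')-F(X(y),z)\ge\psi_{y'}(z)+ad\,\big(X(y')-X(y)\big).$$
Among such points, those with $|\psi_y(z)|\le t$ thus have $X(y)$ in an interval of length $2t/(ad)$. The same holds for points to the right of $z+d$. By item 2 of Claim 3,
$$\big|\{y\in O_I:|y-z|\ge d,\ |\psi_y(z)|\le t\}\big|\le\min\Big\{d,\frac{16t}{a\lambda d}\Big\}.$$
Integrating over level sets,
$$\int_{y\in O_I,\ |y-z|\ge d}|\psi_y(z)|^{-1/2}\,dy\le\int_0^\infty\min\Big\{d,\frac{16}{a\lambda d\,u^2}\Big\}\,du=\frac8{\sqrt{a\lambda}}.$$

For each $I$, the relevant $z$ lie in an interval of length $9d$, and there are $1/d$ intervals $I$. Hence (10) gives $\int_{[0,1]\setminus B}n_d\le C$. Summing over $d$ completes the proof. ■

We now come to the main result. Call the output *exact* if it consists of all the optimal candidates and no others.

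**Proposition 1** *Let Assumption 1 hold.*

1. *For every $N,\tau,m$ and $T$, Algorithm 1 keeps every optimal candidate. If $T=\infty$, it keeps $y_j$ if and only if $F(x_j,y_j)\ge F(x_j,z)$ for all $z\in Z$, and every kept candidate has loss at most $\Gamma r^2$. In particular, on every grid the output with $T=\infty$ is exact for all sufficiently large $m$.*

*In the remaining items, let $\tau$ be uniform on $(0,1)$.*

2. *Let Assumptions 2 and 3 also hold. For every $N\ge1$ and $\eta\in(0,1/2]$, there are $m$ and $T$, depending only on $N$, $\eta$ and the constants in the assumptions, such that the output is exact with probability at least $1-\eta$. The expected number of operations is at most $CN\log(N/\eta)$.*

3. *Let Assumptions 2 and 3 also hold, and let $T=\infty$. The expected number of misclassified candidates is at most $CN\omega(r)$. For $m=1$, this bound is*
$$CN^{1-\theta}(1+\alpha\log N)^\kappa .$$

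4. *In place of Assumptions 2 and 3, suppose that each $X^i$ increases at rate at least $\lambda>0$, and that the policies $Y^i(x)=\arg\max_yF^i(x,y)$ are pairwise at least $D$ apart on an interval $\mathbb S_0\subset\mathbb S$. Take $m=1$ and $T=\infty$. Then, with probability at least $1-C'/N$, all candidates with $x_j\in\mathbb S_0$ are classified correctly. Here $C'$ depends only on $a,\Gamma,\lambda,D$.*

**Proof.** *Part 1: Proof of item 1.* A candidate is deleted only when a strictly better point of $Z$ has been found. If it is kept and $T=\infty$, the pointers have passed over all of $[0,1]$, and Claim 1 applies. The output is then exact once $\Gamma r^2$ is below the smallest positive loss on the grid.

For the other items we use the identity
$$\mathbb E\sum_jg(y_j)=N\int_0^1g(y)\,dy,\qquad g\ge0.\tag{11}$$

*Part 2: Proof of item 2.* Set $T=\lceil r^{-\theta/2}\rceil$. By item 1, a candidate with $y_j\notin B$ and $n(y_j)\le T$ is classified correctly. By Claim 4, (11) and Markov's inequality, the probability of any error is at most
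$$N|B|+\frac{CN\log(2/r)}{T}\le C_1Nr^{\theta/3},$$
for a constant $C_1\ge1$. This is at most $\eta$ for $m=\lceil(C_1N/\eta)^{3/\theta}\rceil$.

The expected number of moves is at most
$$N\big(T|B|+C\log(2/r)\big)\le CN\log(2/r)\le CN\log(N/\eta).$$

*Part 3: Proof of item 3.* By item 1, every misclassified candidate lies in $B_{[0,1]}$. Apply Claim 3 and (11).

*Part 4: Proof of item 4.* There are at most $1+1/D$ branches. By (3), each $Y^i$ is single-valued and continuous. Put $Q^i(x)=\max_yF^i(x,y)$. The envelope theorem gives $(Q^i)'(x)=U_x(x,Y^i(x))$. So for $i\ne i'$, the derivative of $Q^i-Q^{i'}$ has constant sign on $\mathbb S_0$ and magnitude at least $aD$.

Suppose $y\in B_{[0,1]}$ and $X(y)\in\mathbb S_0$, and let $i=\mathcal I(y)$. By (3), $F(X(y),y)=Q^i(X^i(y))$. Hence $0<Q^{i'}-Q^i\le\Gamma r^2$ at $X^i(y)$ for some $i'$. For each pair $(i,i')$, this confines $y$ to a set of measure at most $\Gamma r^2/(a\lambda D)$. Sum over pairs and apply (11) with $r=1/N$. ■

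**Remark 3** For $m=1$ and $T=\infty$, item 1 reduces the task to finding the row maxima of the matrix $F(x_j,z)$, $z\in Z$. After sorting the $x_j$, this matrix is totally monotone by (2). Aggarwal et al. (1987) find the row maxima of such a matrix in time linear in its number of rows and columns. The same output can therefore be obtained from one sort and $O(N)$ further operations, without knowing $\Gamma$.

### 3.3 Limits to exact recovery

Items 2 and 4 use a random offset, and item 2 uses additional evaluations. The next result shows that some departure from the deterministic statement in DS is necessary.

**Proposition 2** *There are two problems and one exogenous grid with the following properties. Both problems satisfy Assumptions 1–5 of DS, and in both the first two candidates are optimal. They produce identical endogenous grids, values and branch labels. Their sets of optimal candidates differ.*

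Thus Proposition 1 of DS cannot hold as stated, for FUES or for any other rule based on these data. This concerns exactness only: the loss at the disputed point is arbitrarily small.

For the quantitative bounds, let $\mathcal P(\alpha,\sigma)$ be the class of problems with finitely many branches, $U(x,y)=xy-y^2/2$ and $\mathbb S=[-2,3]$ that satisfy Assumptions 1–3 with
$$a=\Gamma=H=1,\qquad\lambda=1/2,\qquad\varphi(y)=y,\qquad A=A_0,$$
where $A_0$ is a sufficiently large absolute constant. We now also allow $\alpha=1$ and $\sigma=0$. The latter means only that $|s^i(z)-s^i(y)|\le H$.

A *method* knows $U$ and the uniform random offset $\tau$, and may randomize. It learns about the branches only through adaptive queries. A query at $z$ returns $G(z)$ and $X(z)$, with ties resolved in favour of the smallest $X^i(z)$.

**Proposition 3** *There is an absolute constant $c>0$ such that the following hold for $N\ge2$.*

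1. *Let $\alpha,\sigma\in[0,1]$ and $m\ge1$. Any method whose queries lie in $Z$ misclassifies at least $cNr^\theta$ candidates in expectation on some problem in $\mathcal P(\alpha,\sigma)$.*
2. *Let $\eta\le1/480$. Any method that is exact with probability at least $1-\eta$ on every problem in $\mathcal P(0,1)$ makes at least $cN\log(1/\eta)$ queries in expectation on some such problem.*
3. *Any method with a bounded number of queries, however large, misclassifies at least $(N-1)/200$ candidates in expectation on some problem in $\mathcal P(1,1)$.*

Item 1 matches item 3 of Proposition 1 up to the logarithmic factor, which is absent when $\alpha=0$. It also shows that for $\sigma=0$ no refinement of $Z$ avoids a fixed fraction of errors in the worst case. Since $\mathcal P(0,1)\subset\mathcal P(\alpha,\sigma)$, item 2 matches the cost of exact recovery whenever $\eta\le\min\{1/N,1/480\}$. Item 3 shows that the restriction $\alpha<1$ is sharp.

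## 4 Conclusion

Exact recovery of the optimal EGM points does not require jumps to be large or finite in number. Under increasing differences, bounded curvature and Hölder-regular slopes, it suffices that the choice-specific policies have covering dimension below one. A random offset and logarithmically many evaluations per point, on average, then give an exact output with high probability.

The results concern one Bellman step, with one continuous state and an exactly evaluated continuation value. They do not address the propagation of interpolation error across periods. We have also not verified Assumption 3 for infinite horizon models with shocks, where the family of contingent plans can be much larger. Item 1 of Proposition 1 does not need that assumption, and finding rates for such models is a natural next question.

## 5 Appendix: proofs of the lower bounds

**Proof of Proposition 2.** Take states $x\in[-2,2]$ and choices $y\in[-3,3]$. Affine changes of units put both in the interval used by DS and preserve their assumptions. Let
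$$y=f(c,x)=2x+7-c,\qquad u(c)=-(c-7)^2/4,\qquad G^\pm(y)=-y^2/4\pm y.$$
Apart from the term $-x^2$, the two objectives are $xy-y^2/2\pm y$. The policies are $x\pm1$, and the values are $(x\pm1)^2/2$.

Use the exogenous grid
$$\{0.1,\,0.2,\,\dots,\,2.9\}\cup\{-2.95,\,-2.65,\,\dots,\,-0.25\}.$$
The positive points lie on the $+$ branch and give $x=-0.9,-0.8,\dots,1.9$. The negative points lie on the $-$ branch and give $x=-1.95,-1.65,\dots,0.75$.

Let $\chi$ be smooth, supported in $(-1.1,-0.9)$, and equal to 1 near $-1$. Obtain two problems by adding $\epsilon\chi$ or $-\epsilon\chi$ to $G^-$. For small $\epsilon>0$, the branches remain strictly concave and the grid data do not change. The unique crossing moves to $x=\epsilon/2$ in the first problem and to $x=-\epsilon/2$ in the second. The candidate $(x,y)=(0,1)$ is therefore optimal in the second problem only.

In both problems, the policies are at least $D=3/2$ apart and have Lipschitz constant at most $M=2$. Consecutive optimal points are at most $\delta=0.3$ apart, so $D/\delta>2M$. Together with the form of $f$, this gives Assumptions 1–4 of DS.

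The first candidate after the crossing is $x=0.1$ in the first problem and $x=0$ in the second. In each case it lies on the $+$ branch, as does the next optimal point. The last two optimal points before the crossing lie on the $-$ branch. This gives their Assumption 5. The first two candidates, $x=-1.95$ and $x=-1.65$, are optimal. ■

**Proof of Proposition 3.** In the class $\mathcal P$ we have $X^i(y)=y-(G^i)'(y)$. In each part we draw a problem at random, independently of $\tau$. A lower bound on average then holds for some realization.

*Part 1: Proof of item 1.* Put
$$J=c_0r,\qquad K=\lceil r^{-\alpha}\rceil,\qquad w=4KJ,\qquad\ell=C_0w^{1/(1+\sigma)}.$$
Here $C_0\ge8$ is a large absolute constant. Since $w\le8c_0$, we can then choose $c_0\le1/3$ so small that $C_0w\le\ell\le1$.

Place $\lfloor1/\ell\rfloor$ non-overlapping blocks of length $\ell$ in $[0,1]$. Index the branches by $t\in\{0,2J,4J,\dots,w\}$, and call $t$ even or odd according to the parity of $t/(2J)$. In each block, let $\xi_t=0$ for even $t$, and let $\xi_t\in\{0,1\}$ be a fair coin for odd $t$. All coins are independent, across blocks as well.

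Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. With $v$ the signed distance from the centre of the block, set
$$G^t=\chi(v/\ell)\left(\frac{v^2-(v-t)^2}4-2J^2\xi_t\right).$$
Set $G^t=0$ outside the blocks.

We check that this problem lies in $\mathcal P(\alpha,\sigma)$; the constants $C$ in this check are absolute. The bracket is affine in $v$, with magnitude at most $w\ell$ and slope at most $w/2$. So the $n$th derivative of $G^t$ is bounded by $Cw\ell^{1-n}$ for $n=1,2,3$. The $\sigma$-Hölder constant of $(G^t)''$ is thus at most $Cw\ell^{-1-\sigma}\le C/C_0$. For large $C_0$, Assumptions 1 and 2 follow.

The same calculation gives $\|X^t-X^{t'}\|_\infty\le C|t-t'|$. Hence $\min\{2K+1,\,1+Cw/\epsilon\}$ classes suffice at scale $\epsilon$. Using the first bound for $\epsilon\le r$ and the second for $\epsilon>r$ gives Assumption 3.

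Fix a block and an odd $t$. The branch $t$ is beaten by an even neighbour unless $|v-t|\le J$, wherever $\chi>0$. So the answer to a query depends on $\xi_t$ only if $|v-t|\le J$.

Call a point $v_0$ *sensitive* for $t$ if it lies between $t$ and an even neighbour $t_0$, with $J/2<|v_0-t_0|<J$. The best branch at $v_0$ is $t_0$. Measured from the centre of the block, the endogenous state is $x=v_0-t_0/2$.

At this state, each branch $t'$ has a strictly concave objective. Its stationary point is $x+t'/2\in[-w/2,3w/2]$, where $\chi=1$. Up to a term independent of $t'$, its value is
$$-(2x-t')^2/8-2J^2\xi_{t'}.$$
Now $2x=t_0+2(v_0-t_0)$ lies between $t_0$ and $t$, and is nearer to $t$. If $\xi_t=0$, then $t$ beats $t_0$ and the candidate is sub-optimal. If $\xi_t=1$, then $t_0$ is best and the candidate is optimal.

The interval $[t-J,t+J]$ does not contain $v_0$ and lies within distance $5J/2<r$ of it. If $v_0$ is a grid point, this interval therefore contains no point of $Z$. The method's decision is then independent of $\xi_t$, and is wrong with probability $1/2$.

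The sensitive points have total measure
$$\lfloor1/\ell\rfloor KJ\ge\frac w{8\ell}=\frac{w^{\sigma/(1+\sigma)}}{8C_0}.$$
Since $w\ge4c_0r^{1-\alpha}$, this is at least a constant times $r^\theta$. Equation (11) completes the proof of item 1.

*A construction for items 2 and 3.* Start from the single branch $G^0=0$, for which every candidate is optimal. A *bump* with centre $p\in[0,1]$ and radius $J$ is the additional branch
$$\big(J^2-(y-p)^2\big)/2.$$
Its inverse policy is $2y-p$. A problem with one bump therefore lies in $\mathcal P(0,1)$, and a problem with finitely many lies in $\mathcal P(1,1)$.

A bump affects queries only in $[p-J,p+J]$. If $y$ lies outside all these intervals, then $X(y)=y$. At that state, the best gain over $y$ offered by a bump is $J^2/2-(y-p)^2/4$. So the bump beats $y$ if and only if $|y-p|<\sqrt2J$.

Put $J_k=12^{-k}/N$ for $k\ge1$. For $j<N$, define
$$P_{jk}=(y_j+1.2J_k,\ y_j+1.4J_k),\qquad A_{jk}=(y_j+0.2J_k,\ y_j+2.4J_k).$$
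The intervals $A_{jk}$ are pairwise disjoint and lie in $[0,1]$. Adding a bump of radius $J_k$ with centre in $P_{jk}$ makes $y_j$ sub-optimal, provided $X(y_j)=y_j$. It changes the answers to queries only inside $A_{jk}$.

*Part 2: Proof of item 2.* Run the method on the problem with no bump. Let $n_k$ count the $j<N$ for which it keeps $y_j$ and makes no query in $A_{jk}$.

Now add one bump of radius $J_k$ with a uniform centre. If the centre falls in $P_{jk}$ for one of these $j$, the run is unchanged and its output is wrong. Hence $0.2J_k\,\mathbb En_k\le\eta$. It follows that $\mathbb En_k\le N/8$ whenever $12^k\eta\le1/40$.

With no bump, the method keeps every candidate with probability at least $1-\eta$. For each such $k$, its expected number of queries in $\bigcup_jA_{jk}$ is therefore at least
$$(1-\eta)(N-1)-N/8\ge N/4.$$
Summing over $k$ gives at least $\frac N4\lfloor\log_{12}(1/(40\eta))\rfloor$ queries in expectation.

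*Part 3: Proof of item 3.* Suppose the method makes at most $Q\ge1$ queries. Independently for each $k\le2Q$, place bumps of radius $J_k$ at the points of a Poisson process on $[0,1]$ with intensity $1/(2QJ_k)$.

Fix $\tau$ and $j<N$. Call a bump *near* if its centre is within $\sqrt2$ radii of $y_j$. Let $E$ be the event that no bump is near. Then $\mathbb P(E)\ge e^{-2\sqrt2}$, and $y_j$ is optimal on $E$. The method errs if $E$ occurs and it deletes $y_j$.

It also errs if it keeps $y_j$ when exactly one bump is near, and that bump has radius $J_k$ and centre in $P_{jk}$ for some $k$. We evaluate the probability of this event with the Mecke equation (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ with diffuse intensity measure $\mu$ and any measurable $g\ge0$, it states that
$$\mathbb E\sum_{p\in\Pi}g(p,\Pi)=\int\mathbb E\,g(p,\Pi\cup\{p\})\,\mu(dp).$$

Any run leaves at least $Q$ of the $2Q$ intervals $A_{jk}$ unqueried. For those $k$, adding a bump of radius $J_k$ centred in $P_{jk}$ does not change the run. Each $P_{jk}$ has intensity measure $0.2/(2Q)$. The second kind of error therefore has probability at least
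$$0.1\,\mathbb P(E\text{ and }y_j\text{ is kept}).$$
The two kinds of error are disjoint, so $y_j$ is misclassified with probability at least $0.1\,\mathbb P(E)>1/200$. Summing over $j<N$ completes the proof. ■
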